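# Smoothed Lower Bounds on Every Shadow of a Linear Program with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analyses of the simplex method bound the number of vertices of a two-dimensional projection, or *shadow*, of the perturbed feasible region. Huiberts, Lee and Zhang gave a linear program with $O(d)$ constraints for which one particular shadow keeps about $\sigma^{-1/2}$ vertices under Gaussian noise of standard deviation $\sigma$. We show that polynomially many constraints can force this on all shadows at once. For large $d$ and $2^{-d^{1/5}/3}\le\sigma\le1/\operatorname{poly}(d)$, with high probability every shadow of our perturbed instance has at least $\sigma^{-1/2}/\operatorname{poly}(d)$ vertices, even if the plane is chosen after seeing the noise. This matches the upper bound of Bach and Huiberts up to a factor $\operatorname{poly}(d)$. A second instance gives exponent $1/2-o(1)$ down to $\sigma=4^{-d}$.

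For odd $d$ and $\sigma\le1/\operatorname{poly}(d)$, we also give an explicit program with $4d-3$ constraints on which the shadow vertex method takes $\Omega(\min(\sigma^{-1/2}d^{-11/2},2^{d/2}))$ pivot steps with high probability. This holds for every auxiliary objective that is not parallel to the objective and makes an angle of at least $45^\circ$ with it.

## 1 Introduction

The simplex method solves a linear program by walking along the edges of its feasible region. These walks are short in practice, although the standard pivot rules have superpolynomial worst cases. Spielman and Teng [ST04] proposed smoothed analysis to account for the difference. An adversary picks $\bar A\in\mathbb R^{n\times d}$ and $\bar b\in\mathbb R^n$ such that every row of $(\bar A,\bar b)$ has norm at most $1$. The algorithm must then maximize $c^\top x$ over

$$\tilde P=\{x\in\mathbb R^d:(\bar A+\hat A)x\le\bar b+\hat b\},$$

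where $\hat A$ and $\hat b$ have independent $\mathcal N(0,\sigma^2)$ entries.

**Shadow vertex simplex algorithm.** Given an auxiliary objective $c_0$, this algorithm follows a *shadow path*. This is an edge path from a maximizer of $c_0$ to a maximizer of $c$ in which each edge maximizes some objective in the segment $[c_0,c]$. The path projects to the boundary of the shadow $\pi_W(\tilde P)$, where $W=\operatorname{span}(c_0,c)$. Running time bounds are obtained by counting the vertices of this polygon.

For a plane fixed in advance, Huiberts, Lee and Zhang [HLZ25] proved an upper bound that grows like $\sigma^{-3/2}$ and a lower bound that grows like $\sigma^{-1/2}$. However, the algorithm has some freedom in choosing the plane. Bach and Huiberts used this freedom to improve the upper bound.

**Theorem 1.1** ([BH25]). *Let $n\ge d\ge3$. Fix $c\neq0$, and let $c_0\ne0$ be spherically symmetric and independent of the noise. The expected number of vertices of the shadow of $\tilde P$ on $\operatorname{span}(c_0,c)$ is $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n+d^3\log^2n)$.*

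Could a better choice of plane, perhaps one computed from the perturbed data, lower the exponent further? The lower bound of [HLZ25] concerns a single plane. A lower bound in [BH25] applies to all pivot rules, but it uses $\lfloor(4/\sigma)^d\rfloor$ constraints. Neither excludes a bound such as $\operatorname{poly}(n,d)\,\sigma^{-1/10}$ for a well-chosen plane.

### 1.1 Our Results

Our main result is that no choice of plane lowers the exponent.

**Theorem 1.2** (Every plane). *There is an absolute constant $C$ such that for every $d\ge C$ there are two instances $(\bar A,\bar b)$, each with $n\le d^C$ constraints, with the following property. For every $0<\sigma\le d^{-C}$, with probability at least $1-e^{-d}$, the set $\tilde P$ is a polytope and all two-dimensional subspaces $W$ simultaneously satisfy*

$$\operatorname{vertices}(\pi_W(\tilde P))\ge d^{-C}\min\big(\sigma^{-1/2},\,2^{d^{1/5}/6}\big)\quad\text{for the first instance,}$$

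$$\operatorname{vertices}(\pi_W(\tilde P))\ge d^{-C}\min\big(\sigma^{-1/2+1/\ln d},\,2^{d}\big)\quad\text{for the second instance.}$$

By Theorem 1.1, the first bound is tight up to a factor $\operatorname{poly}(d)$ when $\sigma\ge2^{-d^{1/5}/3}$. Taking $d=\Theta(\log^5(1/\sigma))$ gives a program with $\operatorname{polylog}(1/\sigma)$ variables and constraints whose smallest shadow has $\sigma^{-1/2}/\operatorname{polylog}(1/\sigma)$ vertices. In particular, for no $\delta>0$ does any rule for selecting $W$ admit a shadow bound $\operatorname{poly}(n,d)\,\sigma^{-1/2+\delta}$.

Theorem 1.2 counts the vertices of entire shadows. Its instances come from the probabilistic method, and $C$ is very large. Our second result fixes $c$. In return, it counts actual pivot steps on an explicit instance with linearly many constraints.

**Theorem 1.3** (Every auxiliary objective). *There is an absolute constant $\kappa>0$ such that for every odd $d\ge3$ there is an instance $(\bar A,\bar b,c)$ with $4d-3$ constraints and the following property. For every $0<\sigma\le\kappa d^{-11}$, with probability at least $1-e^{-d}$, every shadow path from $c_0$ to $c$ on $\tilde P$ has*

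$$\Omega\big(\min(\sigma^{-1/2}d^{-11/2},\,2^{d/2})\big)$$

*edges. This holds simultaneously for all $c_0$ that are linearly independent of $c$ and make an angle of at least $45^\circ$ with $c$.*

We prove both theorems for arbitrary perturbations of bounded size, so they also hold when only $\bar A$ is perturbed. They do not give lower bounds for algorithms that chain several shadow paths or reformulate the program. Table 1 compares them with earlier results. It remains open whether one instance can combine all planes, $O(d)$ constraints and the exact exponent $1/2$.

| Reference | Lower bound | Constraints | Applies to |
|---|---|---|---|
| [HLZ25] | $\min(\sigma^{-1/2},2^d)$ | $4d-13$ | one plane |
| [BH25] | $\sigma^{-1/2}$ | $\lfloor(4/\sigma)^d\rfloor$ | all paths from a minimizer to a maximizer |
| [BX26] | $2^d$, without noise | $O(d^2)$ | all planes containing $c$ |
| Theorem 1.3 | $\min(\sigma^{-1/2},2^{d/2})$ | $4d-3$ | all planes containing $c$ |
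| Theorem 1.2 | $\min(\sigma^{-1/2},2^{d^{1/5}/6})$ | $\operatorname{poly}(d)$ | all planes |
| Theorem 1.2 | $\min(\sigma^{-1/2+1/\ln d},2^d)$ | $\operatorname{poly}(d)$ | all planes |

*Table 1. Lower bounds for small $\sigma$, omitting factors polynomial in $d$ and $\log(1/\sigma)$.*

### 1.2 Related Work

**Lower bounds for many shadows.** Polytopes with one exponentially large shadow are classical; see [AZ99]. Black [Bla24] constructed programs on which every shadow path from a given vertex is exponentially long. Black and Xue [BX26] obtained the same conclusion for every plane containing a given objective. They intersect several copies of a hard instance, each serving a cone of auxiliary objectives, and Section 3 follows this plan with two copies. These results concern unperturbed programs. Black also asks for polytopes all of whose shadows are exponentially large [Bla24, Open Problem 3.7]. Our second instance has this property, but our subject is how much noise such examples can withstand.

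**Diameter bounds.** The lower bound of [BH25] comes from the diameter of a polytope that approximates a ball. This route cannot give our theorems, since the diameter is always at most $n^{\log_2d+2}$ [KK92].

**Extended formulations.** The instance of [HLZ25] adapts the extended formulation of the regular $2^k$-gon by Ben-Tal and Nemirovski [BN01], which folds the plane $k$ times. We take from [HLZ25] the strategy of folding repeatedly inside a well-rounded polytope and then trapping each perturbation between two dilates of that polytope. Our folds iterate a zigzag function, as in the neural network constructions of Telgarsky [Tel16] and Yarotsky [Yar17].

### 1.3 Proof Overview

Lift the boundary of a shadow to a polygonal path in the polytope. We force some quantity to oscillate $2^i$ times along this path, with amplitude $4^{-i}/\operatorname{poly}(d)$. Noise below this amplitude cannot remove the oscillation, so the path keeps about $2^i$ segments. This is the source of the exponent $1/2$.

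The oscillation is computed by helper variables, which the objective must hold against their constraints. The difficulty is that the plane may point in the direction of these same variables. When $c$ is fixed, it suffices to use two blocks of variables that take turns as helpers.

For arbitrary planes we start from a simplex. Every shadow of a simplex has an edge whose objective puts constant weight on a constant fraction of the barycentric coordinates. We do not know these coordinates or their weights in advance. Two ideas deal with this.

First, we colour the coordinates at random and use the smallest slack in each colour class as a helper variable. The total weight of each class is then predictable. A short list of colourings contains a good one for every objective, and a fixed linear function, the *clock*, cycles through this list.

Second, the clock must move along every lifted shadow boundary. On the simplex it need not. We therefore bend each facet by a slightly random convex function of a constant number of linear forms. To keep the clock still, a plane would have to cancel about $d^2$ independent random signs with only $O(d)$ parameters.

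## 2 Preliminaries

We write $\mathbb B$ for the Euclidean unit ball and $\mathbf 1$ for the all-ones vector. Norms without a subscript are Euclidean, and inequalities between vectors hold coordinatewise. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Perturbations

Let $P=\{x:\bar Ax\le\mathbf 1\}$ satisfy $\mathbb B\subseteq P\subseteq R\,\mathbb B$. The rows $\bar a_i$ then have norm at most $1$. An *$\varepsilon$-perturbation* of $P$ is a set $\{x:Ax\le b\}$ for which each row of $(A-\bar A,\,b-\mathbf 1)$ has norm at most $\varepsilon$. The next lemma is a primal form of the perturbation lemma in [HLZ25].

**Lemma 2.1.** *If $\eta=4R\varepsilon\le1/2$, then every $\varepsilon$-perturbation $\tilde P$ has a positive multiple $P'$ with $(1-\eta)P\subseteq P'\subseteq P$.*

*Proof.* For $x\in(1-\eta/2)P$ we have $a_i^\top x\le1-2R\varepsilon+R\varepsilon\le b_i$, so $x\in\tilde P$. For $x\in\tilde P$, put $\gamma=\max_i\bar a_i^\top x$. Then $\|x\|\le R\gamma$, so $\gamma\le1+\varepsilon+R\varepsilon\gamma$, which gives $\gamma\le(1-\eta/2)^{-1}$. Take $P'=(1-\eta/2)\tilde P$. ∎

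Scaling changes neither shadow sizes nor the lengths of shadow paths, so we always work with $P'$.

**Lemma 2.2.** *Let $n\le e^d$, and add Gaussian noise of standard deviation $\sigma$ to the data $(\bar A/2,\mathbf 1/2)$. With probability at least $1-e^{-d}$, the feasible region is an $\varepsilon$-perturbation of $P$ with $\varepsilon=6\sigma\sqrt{d+1}$.*

*Proof.* By Gaussian concentration, a row of the noise has norm above $3\sigma\sqrt{d+1}$ with probability at most $e^{-2(d+1)}$. Take a union bound and multiply the system by $2$. ∎

### 2.2 Zigzag Functions

For an integer $B\ge2$, let $\zeta_B:\mathbb R\to[-1,1]$ take the value $(-1)^m$ at $-1+2m/B$ for $m=0,\dots,B$. It is affine between these points and constant beyond them. For example, $\zeta_2(\xi)=2|\xi|-1$ on $[-1,1]$. The $i$-fold iterate $\zeta_B^i$ alternates between $1$ and $-1$ at $B^i+1$ equally spaced points of $[-1,1]$.

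**Lemma 2.3.** *Let $\xi$ and $f$ be continuous functions on an interval that splits into $N$ closed subintervals on which both are affine. Suppose that the range of $\xi$ contains $[-1,1]$, and that $|f-\zeta_B^i(\xi)|<1$ wherever $|\xi|\le1$. Then $N>B^i/2$.*

*Proof.* Suppose $\xi$ attains three of the $B^i+1$ alternation points on one subinterval. Then it attains three consecutive ones, and the affine function $f$ changes sign twice, which is impossible. Hence $2N\ge B^i+1$. ∎

## 3 Lower Bound for Every Auxiliary Objective

By Lemma 2.2, Theorem 1.3 follows from this deterministic statement.

**Theorem 3.1.** *Let $d=2k+1\ge3$. There are a polytope $P\supseteq\mathbb B$ with $4d-3$ constraints and an objective $c$ with the following property. Let $d^{21/2}\varepsilon$ be at most a sufficiently small constant, and let $c_0$ be as in Theorem 1.3. On every $\varepsilon$-perturbation of $P$, every shadow path from $c_0$ to $c$ has $\Omega(\min(\varepsilon^{-1/2}d^{-21/4},2^k))$ edges.*

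Section 3.1 builds a template that handles half of the auxiliary objectives. Section 3.2 intersects two copies of it, and Section 3.3 treats perturbations.

### 3.1 Construction of the Template

Let $M=9k^2$ and $\square=[-1,1]^{2k}$. For $(r,x,x')\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, define the affine functions

$$X_0=r-2,\quad Y_0=0,\qquad X_i=x_i'+3ir,\quad Y_i=\tfrac12(X_{i-1}+Y_{i-1})+4^{-i}\quad(i\in[k]).$$

Let $T_r$ be the set of all $(x,x')$ satisfying

$$X_i\ge X_{i-1},\quad X_i\ge Y_{i-1}\quad(i\in[k]),\qquad\|x\|_\infty+2\sum_{i=1}^kX_i\le Mr.$$

These are $4k$ linear inequalities in $(r,x,x')$.

**Lemma 3.2.**

1. *$T_r$ is empty for $r<0$, and $T_r\subseteq Mr\,\square$ for $r\ge0$. For $r\ge1/2$ we have $r\,\square\subseteq T_r$.*
2. *Let $r\in[1,3]$, $u\ne0$ and $\|u'\|_1\le\|u\|_1$. Let $V$ be the maximum of $u^\top x+u'^\top x'$ on $T_r$. Every point of $T_r$ with value at least $(1-\delta)V$ satisfies $|X_i-Y_i-4^{-i}\zeta_2^i(r-2)|\le6M\delta$ for all $i\in[k]$.*

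*Proof.* On $T_r$ we have $X_k\ge\dots\ge X_1\ge0$. So the last constraint gives $r\ge0$, $\|x\|_\infty\le Mr$ and $X_i\le Mr/2$. It follows that $|x_i'|\le Mr$.

Now let $r\ge1/2$ and $(x,x')\in r\,\square$. Then $X_i\ge(3i-1)r$ for $i\ge1$, and induction gives $X_i,Y_i\le(3i+1)r$ for $i\ge0$. Moreover, $\|x\|_\infty+2\sum_iX_i\le(3k^2+5k+1)r\le Mr$. This proves part 1.

For part 2, scale so that $\|u\|_1=1$. Then $V\le6M$ by part 1. Define $X_i^*,Y_i^*$ from $X_0,Y_0$ by the recursion for $Y_i$ and by $X_i^*=\max(X_{i-1}^*,Y_{i-1}^*)$. Then $X_i^*\le2$ and

$$X_i^*-Y_i^*=\tfrac12|X_{i-1}^*-Y_{i-1}^*|-4^{-i}=4^{-i}\zeta_2^i(r-2).$$

By induction, every point of $T_r$ has $X_i\ge X_i^*$. Its value is at most

$$Mr-2\sum_iX_i+\sum_iu_i'(X_i-3ir).$$

This bound is attained at $X=X^*$, $x=(Mr-2\sum_iX_i^*)\operatorname{sign}(u)$. Since $|u_i'|\le1$, every point has value at most $V-\|X-X^*\|_1$. Thus the given point has $\|X-X^*\|_1\le6M\delta$. Finally, as a function of $X_1,\dots,X_k$, the difference $X_i-Y_i$ has coefficients of absolute value at most $1$. ∎

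### 3.2 Intersecting Two Copies

Put $r'=\frac12+\frac r{36M^2}$ and

$$P=\Big\{(r,x,x'):\ r\le144M^3,\ \ (x,x')\in T_r,\ \ \tfrac1{6M}(x',x)\in T_{r'}\Big\}.$$

The two blocks are exchanged in the second copy. There are $8k+1=4d-3$ constraints. By Lemma 3.2(1), the slices $P_r$ have the following properties.

- **(P1)** If $r\in[1,3]$, the second copy is redundant in $P_r$. Indeed, it contains $3M\square$, which contains $T_r$.
- **(P2)** If $r'\in[1,3]$, that is, $r\in[18M^2,90M^2]$, the first copy is redundant. Indeed, it contains $18M^2\square$, which contains the second copy.
- **(P3)** $P_r\subseteq18M^2\square$ for $r\le90M^2$, and $\frac r{6M}\square\subseteq P_r\subseteq27M^3\square$ for $\frac12\le r\le144M^3$.

We write the linear program in the coordinates

$$M^{-2}\Big(\frac{72M^3-r}{48M},\,x,\,x'\Big),$$

and let $c$ be the first unit vector. Thus $c$ minimizes $r$, and the origin is the point $o=(72M^3,0,0)$. By (P3), in these coordinates $\mathbb B\subseteq P\subseteq27M\sqrt d\,\mathbb B$.

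### 3.3 Perturbation Analysis and Proof of Theorem 3.1

We continue to compute in the coordinates $(r,x,x')$. Lemma 2.1 gives $\eta o+(1-\eta)P\subseteq P'\subseteq P$ with $\eta=108M\sqrt d\,\varepsilon$. By the hypothesis on $\varepsilon$, we may assume that

$$E:=870M^4\eta=O(d^{21/2}\varepsilon)$$

is less than $1/4$. Up to a positive factor and an additive constant, the auxiliary objective is

$$-\frac{\rho r}{48M}+U,\qquad\text{where }U=u^\top x+u'^\top x'\text{ and }\|(u,u')\|_1=1.$$

The angle condition gives $\rho\le1$.

*The path visits every $r\in[1,90M^2]$.* Since $(\frac12,0,0)\in P$, the polytope $P'$ has a point with $r<1$. So all maximizers of $c$ have $r<1$. By (P3), $P'$ also has a point with $72M^3\le r\le144M^3$ and $U\ge23M^2$. Moving to it from any point with $r\le90M^2$ gains at least $5M^2$ in $U$ and loses at most $3M^2$ in the first term. So the path starts at $r>90M^2$.

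*The path is nearly optimal in each slice.* A point of the path with $r\in[1,90M^2]$ maximizes an objective in $[c_0,c)$. Hence it maximizes $U$ on its slice of $P'$. Let $p$ maximize $U$ on the same slice of $P$, with value $V\ge0$. Put $\mu=\eta(72M^3-r)/(r-\frac12)\le144M^3\eta$. The point

$$(1-\eta-\mu)\,p+\mu\,(\tfrac12,0,0)+\eta\,o$$

lies in that slice of $P'$ and has $U\ge(1-145M^3\eta)V$. So the point of the path satisfies this inequality too.

*Counting edges.* Suppose $\|u'\|_1\le\|u\|_1$. By (P1) and Lemma 3.2(2), the path satisfies $|X_i-Y_i-4^{-i}\zeta_2^i(r-2)|\le E$ while $r\in[1,3]$. Take the largest $i\le k$ with $4^{-i}>E$. Lemma 2.3, with $\xi=r-2$ and $f=4^i(X_i-Y_i)$, shows that the path has more than $2^{i-1}\ge\frac14\min(E^{-1/2},2^k)$ edges.

If $\|u'\|_1>\|u\|_1$, apply the same argument to the second copy, using (P2) and $\xi=r'-2$. ∎

## 4 Lower Bound for Every Plane

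In this section we prove Theorem 1.2, assuming two lemmas that are proved in Sections 5 and 6. From now on $D=d+1$ is sufficiently large, and

$$h=D^{-32},\qquad\ell=D^{-35},\qquad\beta=D^{-200}.$$

We work in the hyperplane $\{y\in\mathbb R^D:\mathbf 1^\top y=1\}$. It contains the standard simplex $\Delta$, with centre $o=\mathbf 1/D$. The linear program is written in the coordinates $x=2D(y-o)\in\mathbf 1^\perp\cong\mathbb R^d$. The *clock* is the linear function

$$s(y)=g^\top y,\qquad g_j=j/D.$$

### 4.1 Notation and Key Lemmas

**Definition 4.1** (Frame). A *frame* consists of vectors $u,w\in[0,1]^D$ and indices $j^-,j^+$ with

$$\|w\|_1\ge D/8,\qquad w_{j^-}=w_{j^+}=0,\qquad u_{j^+}-u_{j^-}\ge\frac1{8D}.$$

A number $t$ is *central* if $u_{j^-}+\frac1{40D}\le t\le u_{j^+}-\frac1{40D}$. A *lowest point at $t$* of a polytope $Q\subseteq\Delta$ is a minimizer of $w^\top y$ over $\{y\in Q:u^\top y=t\}$.

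**Lemma 4.2.** *For every two-dimensional subspace $W\subseteq\mathbf 1^\perp$ there is a frame such that, on $\Delta$, the map $y\mapsto(u^\top y,w^\top y)$ equals $\pi_W$ followed by an affine bijection.*

*Proof.* By John's theorem, an affine bijection places the polygon $\pi_W(\Delta)$ between concentric disks of radii $1/4$ and $1/2$. Let $p_j$ be the image of the $j$-th vertex of $\Delta$, and let $L>1$ be the perimeter. For an edge $e$, let $f(e)\le1$ be the mean distance of $p_1,\dots,p_D$ from the line through $e$. Triangulating from each $p_j$ and averaging gives

$$\sum_e|e|\,f(e)=2\,\mathrm{area}\ge L/4.$$

Edges shorter than $1/(8D)$ contribute less than $L/8$. So some edge of length at least $1/(8D)$ has $f(e)\ge1/8$. Let $w_j$ be the distance of $p_j$ from its line. Let $u_j$ be the coordinate of $p_j$ along that line, shifted into $[0,1]$. The endpoints of the edge give $j^-$ and $j^+$. ∎

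The first key lemma says that after the facets of $\Delta$ are bent, no plane can keep the clock still.

**Lemma 4.3** (The clock moves). *There is a map $q=(q_1,\dots,q_D):\mathbb R^D\to\mathbb R^D$ with the following properties. Each $q_j$ is a maximum of at most $N=D^{O(1)}$ affine functions, is $D$-Lipschitz, and takes values in $[1,5]$ on $\Delta$. Suppose a polytope $Q$ satisfies*

$$\{y\in\Delta:y\ge\beta q(y)+\beta^2\mathbf 1\}\subseteq Q\subseteq\{y\in\Delta:y\ge\beta q(y)-\beta^2\mathbf 1\}.\tag{1}$$

*Then every frame has central numbers $t_1,t_2$ at which $Q$ has lowest points, and any such points $y^1,y^2$ satisfy $|s(y^1)-s(y^2)|\ge h$.*

The second key lemma provides the inequalities that compute a zigzag.

**Definition 4.4** (Folding system). A *folding system* with $k$ levels, base $B$ and ratio $\alpha\in(0,1)$ is a list of linear inequalities in $\xi\in\mathbb R$ and $Z=(X_1,Y_1,\dots,X_k,Y_k)\in\mathbb R^{2k}$. We write $\Gamma(\xi)$ for the set of feasible $Z$, and require the following.

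1. Each inequality bounds a nonnegative combination of at most three coordinates of $Z$ from below by an affine function of $\xi$. The list includes $Z\ge-\mathbf 1$.
2. $\max(1,|\xi|)\,\mathbf 1\in\Gamma(\xi)$ for all $\xi$.
3. For $|\xi|\le1$ there is $Z^*(\xi)\in\Gamma(\xi)\cap[-1,1]^{2k}$ with $X_i^*-Y_i^*=\alpha^i\zeta_B^i(\xi)$ for all $i\in[k]$.

A vector $\Lambda\in\mathbb R^{2k}$ is *sharp* if $\Lambda\ge\mathbf 1$ and

$$\Lambda^\top(Z-Z^*(\xi))\ge\|Z-Z^*(\xi)\|_\infty\qquad\text{for all }|\xi|\le1,\ Z\in\Gamma(\xi).$$

A surjective colouring $\chi:[D]\to[2k]$ *suits* $w$ if the vector of class weights $\Lambda_p=\sum_{\chi(j)=p}w_j$ is sharp. The system is *balanced* if there is a list of $D^2$ colourings such that every $w\in[0,1]^D$ with $\|w\|_1\ge D/8$ is suited by one of them.

**Lemma 4.5.** *There are balanced folding systems with $D^{O(1)}$ inequalities for both of the following parameter choices:*

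- *(I) $k=\lfloor d^{1/5}/6\rfloor$, $B=2$, $\alpha=1/4$;*
- *(II) $k=\lceil d/(1000\ln d)\rceil$, $B=d^{1000}$, $\alpha=(10B)^{-2}$.*

From these ingredients we obtain a bound for arbitrary small perturbations.

**Theorem 4.6.** *For each system in Lemma 4.5 there is a polytope $P$ with $D^{O(1)}$ constraints and $\mathbb B\subseteq P\subseteq2D\,\mathbb B$ that has the following property. If $i\in[k]$ and $\varepsilon\le\alpha^iD^{-602}$, then every shadow of every $\varepsilon$-perturbation of $P$ has at least $B^i/D^{O(1)}$ vertices.*

*Proof of Theorem 1.2.* Apply Lemma 2.2 and put $\varepsilon'=D^{602}\cdot6\sigma\sqrt D$. For large $C$ we have $\varepsilon'\le\alpha$. Use Theorem 4.6 with the largest $i\le k$ for which $\alpha^i\ge\varepsilon'$.

If $i=k$, then $B^i\ge\frac12\,2^{d^{1/5}/6}$ in case (I), and $B^i\ge2^d$ in case (II). Otherwise $\alpha^{i+1}<\varepsilon'$. In case (I) this gives $B^{i+1}>\varepsilon'^{-1/2}$. In case (II) it gives $(10B)^{i+1}>\varepsilon'^{-1/2}$, and hence $B^{i+1}\ge\varepsilon'^{-1/2+1/\ln d}$. Both $B$ and $\varepsilon'/\sigma$ are polynomial in $d$, so the theorem follows. ∎

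The rest of this section proves Theorem 4.6.

### 4.2 Construction of the Polytope

Define the rescaled slacks

$$\rho_j(y)=\beta^{-3}\big(y_j-\beta q_j(y)\big).$$

Each is a minimum of at most $N$ affine functions. For $m=0,1,\dots,1/\ell$, let $\chi_m$ run cyclically through the list of $D^2$ colourings. Set

$$\xi_m(y)=\frac{4(s(y)-m\ell)}{\ell},\qquad\tau_m(y)=s(y)^2-(s(y)-m\ell)^2,$$

$$Z^m_p(y)=\min_{\chi_m(j)=p}\rho_j(y)-10\ell^{-3}\tau_m(y)\qquad(p\in[2k]).$$

The functions $\xi_m$ and $\tau_m$ are affine. On $\Delta$ they satisfy $|\xi_m|\le4/\ell$ and $|\tau_m|\le1$. Our polytope is

$$P=\{y\in\Delta:\ Z^m(y)\in\Gamma(\xi_m(y))\text{ for all }m\}.$$

A lower bound on a nonnegative combination of three such minima is equivalent to at most $(DN)^3$ linear inequalities. Thus $P$ has $D^{O(1)}$ constraints, and no new variables are introduced.

**Lemma 4.7.** *Let $y\in\Delta$.*

1. *If $\rho_j(y)\ge14\ell^{-3}$ for all $j$, then $y\in P$.*
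2. *If $y\in P$, then $\rho_j(y)\ge-1$ for all $j$.*
3. *If $|\xi_m(y)|\le1$ and $Z^m(y)\in\Gamma(\xi_m(y))$ for one index $m$, then $y\in P$.*

*Proof.* By Definition 4.4, the inequality $Z^m(y)\ge(4/\ell)\mathbf 1$ implies the condition with index $m$. This gives part 1. Part 2 follows from $Z^0\ge-\mathbf 1$ and $\tau_0=0$.

In part 3, every $m'\ne m$ satisfies $\tau_m-\tau_{m'}\ge(3\ell/4)^2-(\ell/4)^2=\ell^2/2$. Since $Z^m\ge-\mathbf 1$, all coordinates of $Z^{m'}$ are at least $-1+5/\ell\ge4/\ell$. ∎

Part 1 shows that $\mathbb B\subseteq P\subseteq2D\,\mathbb B$ in the coordinates $x$. For $\varepsilon\le D^{-602}$, Lemma 2.1 gives

$$\eta o+(1-\eta)P\subseteq P'\subseteq P,\qquad\eta=8D\varepsilon\le\beta^3.\tag{2}$$

The polytope $P'$ satisfies (1). The upper inclusion follows from part 2. For the lower one, let $y\in\Delta$ satisfy $y\ge\beta q(y)+\beta^2\mathbf 1$. The point $o+(y-o)/(1-\eta)$ is within $2\beta^3$ of $y$. It therefore lies in $\Delta$ and has all $\rho_j\ge1/(2\beta)\ge14\ell^{-3}$. By part 1 it lies in $P$, so $y\in P'$.

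### 4.3 Lowest Points Follow the Zigzag

**Lemma 4.8.** *Fix a frame, and let $y$ be a lowest point of $P'$ at a central number $t$. Suppose that $|\xi_m(y)|\le1$, that $\chi_m$ suits $w$, and that $|s(y)-g_j|\ge h/8$ for all $j$. Then*

$$\|Z^m(y)-Z^*(\xi_m(y))\|_\infty\le4\eta/\beta^3.$$

*Proof.* Write $Z^*=Z^*(\xi_m(y))$, $\delta=Z^m(y)-Z^*$ and $\gamma=\beta^3\|\delta\|_\infty$. We will find a point of $P$ that improves a suitable objective by $\gamma/2$.

*Step 1: The objective.* For some $\theta\in\mathbb R$, the point $y$ minimizes $f=w-\theta u$ over $P'$. By (1), $P'$ contains $(1-6D\beta)e_j+6D\beta\,o$ for every unit vector $e_j$. Comparing with these points for $j=j^-$ and $j=j^+$ gives

$$w^\top y+\frac{|\theta|}{40D}\le6D\beta(1+|\theta|).$$

Hence $|\theta|=O(D^2\beta)$ and $w^\top y\le7D\beta$. In particular, $f$ varies by at most $2$ on $\Delta$. So (2) implies

$$f^\top(y-y')\le2\eta\qquad\text{for all }y'\in P.\tag{3}$$

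Every colour class has weight at least $1$, so it contains an index with $y_j\le7D\beta$. It follows that $\gamma\le8D\beta$.

*Step 2: The move.* Let $y_{j_1}\ge1/D$ be a largest coordinate of $y$. Since $|s(y)-g_{j_1}|\ge h/8$, the other coordinates sum to at least $h/8$. So there is a second index $j_2$ with $y_{j_2}\ge h/(8D)$. By Step 1, $w_{j_1},w_{j_2}=O(D^2\beta/h)$. Put

$$v_j=-\beta^3\delta_{\chi_m(j)}+\sqrt\beta\,\gamma\qquad(j\in[D]).$$

Choose $v'$ supported on $\{j_1,j_2\}$ such that $\mathbf 1^\top(v+v')=g^\top(v+v')=0$. Since $|g_{j_1}-g_{j_2}|\ge1/D$, we have $\|v\|_1+\|v'\|_1=O(D^2\gamma)$. Let $y'=y+v+v'$. This point has the same clock value as $y$.

*Step 3: Feasibility.* Each $\beta q_j$ changes by $O(D^3\beta\gamma)\le\sqrt\beta\,\gamma$. So for $j\notin\{j_1,j_2\}$ we have $\rho_j(y')\ge\rho_j(y)-\delta_{\chi_m(j)}$, and therefore

$$\rho_j(y')-10\ell^{-3}\tau_m(y')\ge Z^*_{\chi_m(j)}.$$

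This inequality also holds for $j_1$ and $j_2$, because there $y_j'\ge h/(16D)$. It implies $y_j'\ge\beta q_j(y')-11\ell^{-3}\beta^3>0$ for all $j$, so $y'\in\Delta$. It also gives $Z^m(y')\ge Z^*$. The set $\Gamma(\xi_m(y))$ is closed under increasing coordinates, so Lemma 4.7(3) shows that $y'\in P$.

*Step 4: The gain.* Let $\Lambda$ be the sharp vector of class weights. Then

$$f^\top(y-y')=\beta^3\Lambda^\top\delta-\sqrt\beta\,\gamma\|w\|_1-w^\top v'+\theta u^\top(v+v')\ge\gamma\Big(1-D\sqrt\beta-O(D^4\beta/h)\Big)\ge\frac\gamma2.$$

Together with (3), this gives $\gamma\le4\eta$. ∎

### 4.4 Combining the Lemmas and Proof of Theorem 4.6

Fix a plane and take its frame from Lemma 4.2. Suppose the shadow of $P'$ has $K$ vertices. Choose a preimage in $P'$ of each vertex on the lower boundary of $\{(u^\top y,w^\top y):y\in P'\}$, and join consecutive preimages by segments. This gives a continuous path $y(t)$ of lowest points with fewer than $K$ segments. Restrict it to the interval between the numbers $t_1,t_2$ of Lemma 4.3. Every $t$ in this interval is central.

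Along this path the clock covers an interval of length $h$. The values $g_j$ are $1/D$ apart, so some subinterval of length $h/4$ stays at distance at least $h/8$ from all of them. It contains $[m\ell-\ell/4,\,m\ell+\ell/4]$ for at least $D^2$ consecutive indices $m$. Fix one for which $\chi_m$ suits $w$.

The range of $\xi_m(y(t))$ contains $[-1,1]$. Let $X_i,Y_i$ denote the coordinates of $Z^m(y(t))$ at level $i$. Wherever $|\xi_m|\le1$, Lemma 4.8 gives

$$|X_i-Y_i-\alpha^i\zeta_B^i(\xi_m)|\le8\eta/\beta^3=64D^{601}\varepsilon<\alpha^i.$$

Each segment of the path splits into at most $DN$ pieces on which $X_i-Y_i$ is affine. Lemma 2.3 now yields $KDN>B^i/2$. ∎

## 5 Proof of Lemma 4.3: The Clock Moves

We first choose random smooth functions $\tilde q_j$ and their approximations $q_j$. We then analyse a model problem that describes lowest points to first order in $\beta$. Finally, we transfer the conclusion to $Q$.

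### 5.1 Random Bending of the Facets

**Lemma 5.1.** *There are matrices $G_1,\dots,G_D\in\mathbb R^{256\times D}$ of operator norm at most $1$ such that $\sum_{j\in H}\|G_jx\|^2\ge\|x\|^2/400$ for all $x$ and all $H\subseteq[D]$ with $|H|\ge D/16$.*

*Proof.* Consider an $L\times D$ standard Gaussian matrix with $L\ge D$. Its least singular value is below $\sqrt L-\sqrt D-t$ with probability at most $e^{-t^2/2}$. The same bound holds for its greatest singular value exceeding $\sqrt L+\sqrt D+t$ [DS01, Theorem II.13].

Take $D$ independent Gaussian blocks and $t=2\sqrt D$. Since $(2^D+1)e^{-2D}<1$, there is an outcome in which every stack of at least $D/16$ blocks has least singular value at least $\sqrt D$, and the full stack has norm at most $19\sqrt D$. Divide by $20\sqrt D$. ∎

Put $\omega=D^7$ and $\nu=D^{-17}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. With independent uniform signs $r_{j,a,i}\in\{-1,1\}$, define

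$$f_j(z,s)=2+\|z\|^2+s^2+\nu s\sum_{a=1}^{256}\sum_{i=-\omega}^{\omega}r_{j,a,i}\,\varphi(\omega z_a-i),\qquad\tilde q_j(y)=f_j(G_jy,s(y)).$$

Since $\nu\omega^2=D^{-3}$, on the box $[-1,1]^{256}\times[0,1]$ the Hessian of $f_j$ lies between $I$ and $3I$, and its gradient has norm $O(1)$. Replace $f_j$ by the maximum of its tangent planes at a $\beta$-dense set of $N=D^{O(1)}$ points of the box. Composing with $y\mapsto(G_jy,s(y))$ defines $q_j$. It is $D$-Lipschitz. On $\Delta$ it satisfies $|q_j-\tilde q_j|\le\beta$ and $1\le q_j\le5$.

### 5.2 The Model Problem

Fix a frame. The set $H=\{j:w_j\ge1/16\}$ has at least $D/16$ elements. Define

$$F(y)=\beta^{-1}w^\top y+w^\top\tilde q(y).$$

By Lemma 5.1, for every choice of signs we have

$$\tfrac1{6400}I\preceq\nabla^2F\preceq6D^2I\qquad\text{on }\Delta.\tag{4}$$

Let $J$ be the middle half of $[u_{j^-},u_{j^+}]$. For $t\in J$, let $y^*(t)$ be the unique minimizer of $F$ on $\{y\in\Delta:u^\top y=t\}$.

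**Lemma 5.2.** *With probability at least $1-2^{-D^2}$, there are $t_1,t_2\in J$ with $|s(y^*(t_1))-s(y^*(t_2))|\ge2h$.*

*Proof.* Define $F_0$ and $y^0(t)$ in the same way, but with $\nu=0$. The curve $y^0$ is deterministic. It is continuous, because the slices of $\Delta$ vary continuously and the minimizer is unique. Since $|F-F_0|\le256\nu D$, strong convexity gives

$$\|y^*(t)-y^0(t)\|=O(D^{-8})\tag{5}$$

for every choice of signs. Put $h_0=D^{-5}$. If $s(y^0(t))$ varies by at least $h_0$ on $J$, the conclusion follows from (5). So assume that it stays in an interval $[s_1,s_1+h_0]$.

*Step 1: A feasible direction that changes the clock.* Consider the $\binom D2$ segments joining the points $(u_j,g_j)\in\mathbb R^2$. Distinct $g_j$ differ by at least $1/D$. So the part of a segment with second coordinate in $[s_1-h_0,s_1+2h_0]$ has width at most $3Dh_0$. Remove from $J$ the projections of these parts, each enlarged by $h_0$ on both sides. This removes length at most $2D^{-2}$, while $|J|\ge1/(16D)$. A closed interval $J'$ of length $\Omega(D^{-3})$ remains. For $t\in J'$, the point $(t,s(y^0(t)))$ has $\ell_\infty$-distance at least $h_0$ from every segment.

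Fix $t\in J'$ and let $S=\{j:y^0_j(t)\ge h_0/(2D)\}$. Delete the other coordinates of $y^0(t)$ and renormalize. Its image in the plane moves by less than $h_0/2$, to a point $p$. By Carathéodory's theorem, $p$ lies in a triangle whose vertices are indexed by $S$. It is more than $h_0/2$ from the sides, so $p+(0,h_0/2)$ lies in the same triangle. Subtracting barycentric coordinates and rescaling gives a vector $v$, supported on $S$, with

$$\mathbf 1^\top v=u^\top v=0,\qquad g^\top v=1,\qquad\|v\|\le4D^5.$$

By (5), $y^*(t)$ is positive on $S$. Both $v$ and $-v$ are therefore feasible directions at $y^*(t)$, and

$$\nabla F(y^*(t))^\top v=0\qquad\text{for every choice of signs.}\tag{6}$$

*Step 2: Independent signs.* The values of $y^0$ at the two ends of $J'$ are at distance at least $|J'|/\sqrt D$. By Lemma 5.1, there are $j\in H$ and $a\in[256]$ such that $(G_jy^0(t))_a$ changes by $\Omega(D^{-4})$ over $J'$. By continuity, there are $D^2+1$ distinct integers $i$, each with a parameter $t^{(i)}\in J'$ satisfying

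$$\omega\,(G_jy^0(t^{(i)}))_a=i.$$

Condition on all signs other than these $D^2+1$ signs $r_{j,a,i}$. On the ball of radius $1/(4\omega)$ around $y^0(t^{(i)})$, the remaining signs enter $F$ only through the term $\nu w_jr_{j,a,i}\,s(y)$. By (5), the minimizer always lies in the interior of this ball. Hence $y^*(t^{(i)})$ depends only on $r_{j,a,i}$. The values $s(y^*(t^{(i)}))$ are therefore conditionally independent.

*Step 3: Each sign moves the clock.* Fix $i$. Let $F_\pm$ and $y_\pm$ be the function and its minimizer at $t^{(i)}$ when $r_{j,a,i}=\pm1$. On the ball above, $F_+-F_-=2\nu w_js$. By (6),

$$\big|(\nabla F_-(y_+)-\nabla F_-(y_-))^\top v\big|=2\nu w_j\ge\nu/8.$$

The upper bound in (4) gives $\|y_+-y_-\|=\Omega(\nu D^{-7})$. The lower bound in (4) gives

$$2\nu w_j\big(s(y_-)-s(y_+)\big)=\big(F_-(y_+)-F_-(y_-)\big)+\big(F_+(y_-)-F_+(y_+)\big)=\Omega(\|y_+-y_-\|^2).$$

Thus $s(y_-)-s(y_+)=\Omega(\nu D^{-14})=\Omega(D^{-31})$, which exceeds $4h$.

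Reveal one of the $D^2+1$ clock values. Each of the others lies within $2h$ of it with probability at most $1/2$, independently. The lemma follows. ∎

### 5.3 From the Model Problem to Lowest Points

We need a way to repair two linear equations without increasing $w^\top z$.

**Lemma 5.3.** *Let $t$ be central for a frame, and let $z\ge0$. Suppose that $(\mathbf 1^\top z,u^\top z)$ and a target $(a_1,a_2)$ both lie within $6D\beta$ of $(1,t)$ in the $\ell_\infty$-norm. Then there is $z'\ge0$ with*

$$(\mathbf 1^\top z',u^\top z')=(a_1,a_2),\qquad w^\top z'\le w^\top z,\qquad\|z'-z\|_1=O(D^2\beta).$$

*Proof.* Let $\lambda=960D^2\beta$. The vector $(b_1,b_2)=(a_1,a_2)-(1-\lambda)(\mathbf 1^\top z,u^\top z)$ is within $12D\beta$ of $\lambda(1,t)$. Since $t$ is central, $u_{j^-}b_1\le b_2\le u_{j^+}b_1$. So $(b_1,b_2)$ is a nonnegative combination of $(1,u_{j^-})$ and $(1,u_{j^+})$, with coefficients summing to $b_1=O(D^2\beta)$. Add the same combination of $e_{j^-}$ and $e_{j^+}$ to $(1-\lambda)z$. ∎

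*Proof of Lemma 4.3.* Choose a set of $2^{O(D\log D)}$ frames such that every frame is within $\ell_\infty$-distance $\beta^2$ of a chosen frame with the same $j^-,j^+$. By Lemma 5.2 and a union bound, we can fix signs for which its conclusion holds for all chosen frames.

Let $(u',w')$ be any frame. Take a nearby chosen frame $(u,w)$, with its function $F$ and its numbers $t_1,t_2$. These numbers are central for both frames. Fix $t\in\{t_1,t_2\}$ and write $y^*=y^*(t)$. It suffices to show that $Q$ has lowest points at $t$ for $(u',w')$, and that each such point $y$ satisfies $|s(y)-s(y^*)|\le h/2$.

Put $p=\beta q(y^*)+D^4\beta^2\mathbf 1$, so that $\|p\|_1\le6D\beta$. Apply Lemma 5.3 for $(u',w')$ to $z=y^*$, with target $(1-\mathbf 1^\top p,\ t-u'^\top p)$. The point $\hat y=z'+p$ lies in $\Delta$, satisfies $u'^\top\hat y=t$, and is within $O(D^2\beta)$ of $y^*$. The Lipschitz bound on $q$ gives $\hat y\ge p\ge\beta q(\hat y)+\beta^2\mathbf 1$, so $\hat y\in Q$. Thus lowest points exist, and each satisfies

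$$w'^\top y\le w'^\top\hat y\le\beta F(y^*)+O(D^5\beta^2).$$

Conversely, $z=y-\beta q(y)+\beta^2\mathbf 1$ is nonnegative by (1). Apply Lemma 5.3 for $(u,w)$ with target $(1,t)$. It gives $\bar y\in\Delta$ with $u^\top\bar y=t$, $\|\bar y-y\|_1=O(D^2\beta)$, and

$$\beta F(\bar y)\le w^\top z+\beta w^\top\tilde q(\bar y)\le w'^\top y+O(D^4\beta^2).$$

Hence $F(\bar y)\le F(y^*)+O(D^5\beta)$. By (4), $\|\bar y-y^*\|=O(D^{5/2}\sqrt\beta)$. Therefore $|s(y)-s(y^*)|=O(D^3\sqrt\beta)\le h/2$. ∎

## 6 Proof of Lemma 4.5: Balanced Folding Systems

In both systems we put $X_0=\xi/2$ and $Y_0=-\xi/2$, and we include the inequalities $Z\ge-\mathbf 1$. For each system we identify a set of sharp vectors. We then show that random colourings produce such vectors.

### 6.1 System (I)

For $i\in[k]$, impose

$$X_i+X_{i-1}\ge0,\qquad X_i+Y_{i-1}\ge0,\qquad Y_i+\tfrac12(X_{i-1}+Y_{i-1})\ge4^{-i}.$$

Properties 1 and 2 of Definition 4.4 are immediate. Define $Z^*$ by

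$$X_i^*=-\min(X_{i-1}^*,Y_{i-1}^*),\qquad Y_i^*=4^{-i}-\tfrac12(X_{i-1}^*+Y_{i-1}^*).$$

Its entries have absolute value at most $\frac12+\sum_i4^{-i}<1$. Also $X_i^*-Y_i^*=\frac12|X_{i-1}^*-Y_{i-1}^*|-4^{-i}$, which gives property 3.

Let $\bar\lambda\in\mathbb R^{2k}$ have both entries at level $i$ equal to $2(k-i)+1$. Its entries sum to $2k^2$.

**Lemma 6.1.** *If $\|\Lambda/\mu-\bar\lambda\|_1\le1/2$ for some $\mu\ge2$, then $\Lambda$ is sharp for System (I).*

*Proof.* Clearly $\Lambda\ge\mathbf 1$. Fix $|\xi|\le1$ and $Z\in\Gamma(\xi)$, and put $\delta=Z-Z^*$. Let $S_i$ stand for whichever of $X_i,Y_i$ is smaller at $Z^*$, breaking ties arbitrarily. The slacks

$$a_i=X_i+S_{i-1},\qquad a_i'=Y_i+\tfrac12(X_{i-1}+Y_{i-1})-4^{-i}$$

are nonnegative and vanish at $Z^*$. They determine $\delta$ through a triangular system. Solving it level by level gives $\|\delta\|_\infty\le\sum_i(a_i+a_i')$.

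Let $\lambda_i,\lambda_i'$ be the entries of $\Lambda/\mu$ at $X_i,Y_i$. Write $(\Lambda/\mu)^\top\delta=\sum_i(m_ia_i+m_i'a_i')$ as an identity in $\delta$. Put $T_i=m_i+m_i'$ and $T_{k+1}=0$. Comparing coefficients gives $T_i=\lambda_i+\lambda_i'-T_{i+1}$. If $i=k$, or if $m_{i+1},m_{i+1}'\ge0$, it also gives

$$m_i\ge\lambda_i-T_{i+1},\qquad m_i'\ge\lambda_i'-T_{i+1}.$$

Both right-hand sides are linear forms in $\Lambda/\mu$ with coefficients in $\{-1,0,1\}$. At $\bar\lambda$ we have $T_{i+1}=2(k-i)$, so both forms equal $1$ there. They are therefore at least $1/2$ at $\Lambda/\mu$. Downward induction shows that all $m_i,m_i'\ge1/2$. Hence $\Lambda^\top\delta\ge\frac\mu2\|\delta\|_\infty\ge\|\delta\|_\infty$. ∎

### 6.2 System (II)

Let $\zeta^-(v)=B\sum_{m=0}^B|v+1-2m/B|$ and $\zeta^+=\zeta^-+\zeta_B$. The slope of $\zeta_B$ jumps by at most $2B$ at each breakpoint, so both functions are convex. Both have at most $B+2$ pieces, are $2B^2$-Lipschitz, and have absolute value at most $2B^2$ at $0$. Define

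$$\Phi_i^\pm(X,Y)=\alpha^i\zeta^\pm\big(\alpha^{1-i}(X-Y)\big)-\frac{X+Y}{50},$$

and impose

$$X_i\ge\Phi_i^+(X_{i-1},Y_{i-1}),\qquad Y_i\ge\Phi_i^-(X_{i-1},Y_{i-1})\qquad(i\in[k]).$$

Since $2\alpha B^2=1/50$, every affine piece of $\Phi_i^\pm$ has both slopes in $[-\frac1{25},0]$, and $|\Phi_i^\pm(0,0)|\le\frac1{50}$. This gives properties 1 and 2. Define $Z^*$ by making all these constraints tight. Then $Z^*\in[-1,1]^{2k}$ by induction, and $\zeta^+-\zeta^-=\zeta_B$ gives property 3.

**Lemma 6.2.** *If all entries of $\Lambda$ lie in $[\mu/2,3\mu/2]$ for some $\mu\ge4$, then $\Lambda$ is sharp for System (II).*

*Proof.* Let $\delta=Z-Z^*$, and let $n_i$ be the $\ell_1$-norm of its two entries at level $i$, with $n_0=0$. Each entry $\delta_p$ at level $i$ is at least $-n_{i-1}/25$. Hence $\delta_p\ge|\delta_p|-2n_{i-1}/25$. Summing with the weights $\Lambda_p$ gives

$$\Lambda^\top\delta\ge\Big(\frac\mu2-\frac{3\mu}2\cdot\frac4{25}\Big)\|\delta\|_1\ge\frac\mu4\|\delta\|_1\ge\|\delta\|_\infty.\qquad∎$$

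### 6.3 Choosing the Colourings

Fix $w\in[0,1]^D$ with $\|w\|_1\ge D/8$. We claim that, with probability at least $1/2$, a random colouring suits every vector within $\ell_1$-distance $1$ of $w$.

For System (I), give each index the colour $p$ independently with probability $\bar\lambda_p/(2k^2)$. Put $\mu=\|w\|_1/(2k^2)\ge4$. The class weights of $w$ have mean $\mu\bar\lambda$, and their variances sum to at most $\|w\|_1$. By Cauchy–Schwarz,

$$\mathbb E\,\|\Lambda/\mu-\bar\lambda\|_1\le\frac{\sqrt{2k\|w\|_1}}{\mu}\le8\sqrt{k^5/D}\le\frac18.$$

With probability at least $1/2$, this norm is at most $1/4$. Passing to a nearby vector adds at most $1/\mu\le1/4$, so Lemma 6.1 applies.

For System (II), colour uniformly and independently. Each class weight has mean $\mu=\|w\|_1/(2k)\ge60\ln d$. By the Chernoff bound, it deviates from $\mu$ by more than $\mu/3$ with probability at most $2e^{-\mu/27}\le2d^{-2}$. So with probability at least $1/2$, no class deviates this much. Passing to a nearby vector changes each class weight by at most $1\le\mu/6$, so Lemma 6.2 applies.

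The admissible vectors $w$ have a subset of size at most $D^D$ that is $1$-dense in the $\ell_1$-norm. Draw $D^2$ independent colourings. Since $D^D2^{-D^2}<1$, there is an outcome in which every admissible $w$ is suited by one of them. A colouring with an empty class suits no vector, so we may replace it by a copy of a surjective one. Both systems are therefore balanced. ∎

## References

- **[AZ99]** N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.
- **[BH25]** E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. FOCS 2025. arXiv:2504.04197.
- **[Bla24]** A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886.
- **[BN01]** A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.
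- **[BX26]** A. E. Black and L. Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628.
- **[DS01]** K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
- **[HLZ25]** S. Huiberts, Y. T. Lee and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. *TheoretiCS*, 2025. arXiv:2211.11860.
- **[KK92]** G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the AMS* 26, 1992.
- **[ST04]** D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 2004.
- **[Tel16]** M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
- **[Yar17]** D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
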